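# The Hypothesis of the Open Mapping Theorem for Quasi Differential Quotients Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the continuous maps $F:\mathbb R^n\to\mathbb R^m$, $n\ge2$, that have a Quasi Differential Quotient (QDQ) consisting of surjective linear maps, in the direction of the whole space. For piecewise linear maps with rational data, we then ask whether this property can be tested. With $k=n-m$, it is undecidable if $k$ is odd and $3\le k<m$, for instance for maps $\mathbb R^7\to\mathbb R^4$. It is decidable if $k$ is even, $k=1$, or $k>m$. Only the case of odd $k=m\ge3$ is left open. We also show that no algorithm decides whether a polyhedron of $2\times2$ matrices is a QDQ of the zero map, or whether the Clarke tangent cone to a closed semialgebraic subset of $\mathbb R^{17}$ is a QDQ approximating cone.

## I. INTRODUCTION

A continuous map with a surjective differential at a point is open at that point, and surjectivity is checked by computing a rank. Sussmann's Approximate Generalized Differential Quotients (AGDQs) [10] carry the first fact over to nonsmooth and set-valued maps. So do the Quasi Differential Quotients (QDQs) of Palladino and Rampazzo [7].

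Angrisani and Rampazzo [1] developed the calculus of QDQs and began a search for necessary and sufficient conditions. For a curve with one-sided derivatives, they showed that a compact set is a QDQ if it contains an arc joining these derivatives, and only if it contains a connected set through both. For polyhedra this is a complete test. They also proposed to relate QDQs to the constructions of Clarke and Mordukhovich. In that direction, Motta, Palladino and Rampazzo [6, Question Q1] asked when the Clarke tangent cone is a QDQ approximating cone. They proved that it is one if the set is locally prox-regular or locally contains the translated cone. An example of Bressan [2] implies that it is not always one.

In this paper we establish limits on such a program.

1. We give a necessary and sufficient degree condition for a continuous map to satisfy the hypothesis of the QDQ Open Mapping theorem in the direction of $\mathbb R^n$ (Theorem III.2). For rational piecewise linear maps $\mathbb R^{m+k}\to\mathbb R^m$, the hypothesis is undecidable when $k$ is odd and $3\le k<m$. It is decidable when $k$ is even, $k=1$, or $k>m$ (Theorem III.4). We do not settle the case of odd $k=m\ge3$.
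2. The test for curves has no analogue for $n,m\ge2$, even when the map is zero and the candidate QDQ is a given polyhedron (Theorem IV.1).
3. Question Q1 has no complete answer that can be checked by an algorithm, even for semialgebraic subsets of $\mathbb R^{17}$ whose Clarke and Bouligand cones are the same linear subspace (Theorem V.1).

The Clarke and Mordukhovich constructions are given by first-order formulas over the reals. By Tarski's theorem [11], every first-order condition on them is decidable for rational semialgebraic data. Thus, in the undecidable cases above, no such condition is equivalent to the corresponding QDQ property.

The closest earlier work lies in computational topology. Čadek, Krčál, Matoušek, Vokřínek and Wagner [3] proved that extendability of maps into even-dimensional spheres is undecidable. We use their idea of encoding quadratic equations by Whitehead products. To reach every $m>k$, we realize this encoding by polyhedra in $\mathbb R^{2k}$. Vokřínek [12] proved decidability for odd-dimensional spheres, and our positive result relies on his. Franek and Krčál [4] applied these theorems to the persistence of zeros under bounded perturbations. In their problem it is the parity of the number of equations that matters; in ours it is the parity of $n-m$.

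Section II contains definitions and tools. Section III treats the Open Mapping theorem, Section IV the QDQs of differentiable maps, and Section V approximating cones.

## II. DEFINITIONS AND BASIC PROPERTIES

### A. Quasi Differential Quotients

All base points are the origin, and $B_\delta$ is the closed ball of radius $\delta$.

**Definition II.1** ([7], [1]). Let $F:\mathbb R^n\rightsquigarrow\mathbb R^m$ be set-valued and let $\Gamma\subseteq\mathbb R^n$. A nonempty compact set $\Lambda\subset\mathrm{Lin}(\mathbb R^n,\mathbb R^m)$ is a *QDQ of $F$ in the direction of $\Gamma$* if the following holds for some nondecreasing $\rho$ with $\rho(0^+)=0$. For all small $\delta>0$ there are continuous maps $L_\delta,h_\delta$ on $B_\delta\cap\Gamma$ such that
$$\operatorname{dist}(L_\delta(x),\Lambda)\le\rho(\delta),\qquad |h_\delta(x)|\le\delta\rho(\delta),\qquad L_\delta(x)x+h_\delta(x)\in F(x).$$

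Except in Section V, we take $\Gamma=\mathbb R^n$. We call $\Lambda$ *surjective* if all its elements are surjective.

**Theorem II.2** (Open Mapping [7], [1]). *If $F$ has a surjective QDQ, there are $\alpha,\beta>0$ such that*
$$B_a\subseteq F(B_{\beta a})\qquad\text{for }0<a\le\alpha. \tag{1}$$

Suppose that $F$ is single-valued and continuous. Then $\Lambda$ is a QDQ if and only if, for every $\eta>0$ and all sufficiently small $\delta$, there is a continuous $L$ on $B_\delta$ with
$$\operatorname{dist}(L(x),\Lambda)\le\eta,\qquad |F(x)-L(x)x|\le\eta\delta. \tag{2}$$
To recover $\rho$, choose thresholds $\delta_j\downarrow0$ for $\eta=1/j$ and put $\rho=1/j$ on $(\delta_{j+1},\delta_j]$. In particular, adding a continuous $o(|x|)$ term to $F$ does not change its QDQs.

**Remark II.3.** In an AGDQ, the pair $(L_\delta,h_\delta)$ is replaced by a set-valued map such that every neighborhood of its graph contains the graph of a continuous map [7, Defs. 2.1, 2.2]. For continuous single-valued $F$, this again gives (2). Hence Sections III and IV also apply to AGDQs.

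### B. Finite data and topological tools

A *polyhedron* is a finite union of simplices with rational vertices. A *PL map* $\mathbb R^n\to\mathbb R^m$ is a continuous map given by finitely many rational polyhedral cones covering $\mathbb R^n$, with a rational matrix on each. Semialgebraic sets are given by formulas with rational coefficients.

Cohomology has integer coefficients, and $\iota$ generates $H^d(S^d)$. A class in $H^d(Z)$ is *spherical* if it equals $g^*\iota$ for some continuous $g:Z\to S^d$.

Besides basic algebraic topology, we use the following results.

- **(F1)** Solvability of polynomial equations in integers is undecidable [5].
- **(F2)** Some finitely presented group has an undecidable word problem (Novikov–Boone; see [8, Ch. 12]).
- **(F3)** If $d$ is odd and $Z$ is a finite complex, every class in $H^d(Z)$ has a spherical multiple by a nonzero integer [9, Ch. V].
- **(F4)** For odd $d\ge3$, it is decidable whether a simplicial map from a subcomplex of a finite complex to $S^d$ extends continuously to the whole complex [12, Thm. 1].
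- **(F5)** If $d\ge2$ and $Z$ is a finite complex with $\dim Z\le2d-1$, every map from the suspension of $Z$ to $S^{d+1}$ is homotopic to the suspension of a map $Z\to S^d$ (Freudenthal; see [13]).
- **(F6)** For even $d\ge2$, the Whitehead square of the identity of $S^d$ has infinite order in $\pi_{2d-1}(S^d)$ [13].

**Lemma II.4.** *Let $n\ge2$, let $A$ be a compact metric space, let $u:A\to S^{n-1}$ be continuous, and let $R\in O(n)$. For every homotopy $g_s:A\to S^{n-1}$ with $g_0=Ru$, there is a homotopy $T_s:A\to O(n)$ with $T_0=R$ and $T_s(x)u(x)=g_s(x)$.*

*Proof.* The map $(T,v)\mapsto(v,Tv)$ from $O(n)\times S^{n-1}$ onto $S^{n-1}\times S^{n-1}$ is a proper submersion, hence a fiber bundle. Lift the homotopy $(u,g_s)$, starting at $(R,u)$. ∎

The next lemma is a relative form of the usual general position argument. A subcomplex is *full* if it contains every simplex whose vertices it contains. One barycentric subdivision makes any subcomplex full.

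**Lemma II.5.** *Let $\Omega\subset\mathbb R^{2k}$ be an open coordinate half-space or orthant. Let $Y\subset\partial\Omega$ be a triangulated polyhedron. Let $X$ be a finite abstract complex containing $Y$ as a full subcomplex, whose other simplices have dimension at most $k$.*

*One can compute a map $j:X\to\mathbb R^{2k}$, affine on simplices and rational on vertices, such that $j|_Y$ is the identity, $j(X\setminus Y)\subset\Omega$, and only finitely many pairs of distinct points have the same image.*

*Proof.* Regard the vertices of $Y$ as already placed. Place each new vertex at a rational point of $\Omega$, outside every proper affine subspace spanned by earlier vertices. By fullness, a point of $X\setminus Y$ has positive weight on some new vertex, so its image lies in $\Omega$.

Suppose that $a\ne b$ and $j(a)=j(b)$. Then $a,b\notin Y$. Let $\sigma,\tau$ be the smallest simplices containing them, and let $W$ be the union of their vertex sets, so that $|W|\le2k+2$.

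The difference of the barycentric coordinates of $a$ and $b$ is a nonzero affine dependence on $j(W)$. It involves a new vertex. Otherwise the parts of $a$ and $b$ supported on $Y$ would, after normalization, be distinct points of $Y$ with the same image.

The last vertex involved lies in the affine span of earlier vertices of $W$, so these span $\mathbb R^{2k}$. Hence $|W|=2k+2$, the simplices $\sigma,\tau$ are disjoint, and the affine dependences on $j(W)$ form a line. Thus $(\sigma,\tau)$ determines $(a,b)$. ∎

## III. OPEN MAPPING

Throughout this section, $n\ge2$, $1\le m\le n$, and $k=n-m$.

### A. The maps to which the theorem applies

**Definition III.1.** Let $A\subset\mathbb R^n\setminus\{0\}$ be a closed annulus centered at $0$, and let $c>0$. A *$c$-completion* of $F$ on $A$ is a continuous map $\psi:A\to\mathbb R^k$ such that $|(F(x),\psi(x))|\ge c|x|$ and $(F,\psi):A\to\mathbb R^n\setminus\{0\}$ has degree $\pm1$.

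**Theorem III.2.** *A continuous map $F:\mathbb R^n\to\mathbb R^m$ with $F(0)=0$ has a surjective QDQ if and only if there are $b,c>0$ such that:*

*(a) $|F(x)|\le b|x|$ near $0$;*

*(b) for every $\varepsilon\in(0,1/2)$ and all sufficiently small $\delta$, the map $F$ has a $c$-completion on $A=\{\varepsilon\delta\le|x|\le\delta\}$.*

*In that case, the following set is a QDQ of $F$:*
$$\Lambda_{b,c}=\{\lambda U:\ c\le\lambda\le b+c,\ U\in\mathbb R^{m\times n},\ UU^{T}=I_m\}.$$

*Proof.* Let $\Lambda$ be a surjective QDQ. Taking $\eta=1$ and $\delta=|x|$ in (2) gives (a).

Choose a compact neighborhood $\Lambda'$ of $\Lambda$ consisting of surjective maps. Choose $c\in(0,1/2]$ so that the $m$ singular values of every element of $\Lambda'$ are at least $2c$. Apply (2) with $\eta\le c\varepsilon$ so small that $L$ takes values in $\Lambda'$.

The kernels of $L(x)$ form a vector bundle over the ball $B_\delta$, so they have a continuous orthonormal frame. Let $N(x)$ be the matrix whose rows are this frame. The square matrix $M(x)$ obtained by stacking $L(x)$ and $N(x)$ satisfies $|M(x)v|\ge2c|v|$ for all $v$. Put $\psi(x)=N(x)x$. On $A$,
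$$|(F(x),\psi(x))-M(x)x|\le c\varepsilon\delta\le c|x|.$$
Hence $|(F,\psi)|\ge c|x|$, and $(F,\psi)$ is homotopic without zeros to $M(x)x$. The homotopy $M(sx)x$ joins the latter to the invertible linear map $M(0)$. This proves (b).

Conversely, assume (a) and (b), and let $\psi$ be a $c$-completion on $A$. Wherever $|\psi(x)|>c|x|$, shorten $\psi(x)$ to length $c|x|$. The map $\Phi=(F,\psi)$ still has degree $\pm1$, and now
$$c|x|\le|\Phi(x)|\le(b+c)|x|.$$
By Hopf's theorem, $\Phi/|\Phi|$ is homotopic to $Rx/|x|$ for some $R\in O(n)$. Lemma II.4 gives $T_s:A\to O(n)$ with $T_0=R$ and $T_1(x)x/|x|=\Phi(x)/|\Phi(x)|$. Set $M=cR$ on $B_{\varepsilon\delta}$, and on $A$ set
$$M(x)=\Big((1-s)c+s\frac{|\Phi(x)|}{|x|}\Big)T_s(x),\qquad s=\min\Big\{1,\frac{|x|}{\varepsilon\delta}-1\Big\}.$$
The first $m$ rows of $M$ define a continuous map $L:B_\delta\to\Lambda_{b,c}$. We have $L(x)x=F(x)$ for $|x|\ge2\varepsilon\delta$. Elsewhere the error is at most $2\varepsilon(2b+c)\delta$. Since $\varepsilon$ is arbitrary, (2) holds. ∎

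**Corollary III.3.** *A continuous, positively homogeneous $F$ has a surjective QDQ if and only if there is a continuous $\psi:S^{n-1}\to\mathbb R^k$ such that $(F,\psi)$ has no zeros on $S^{n-1}$ and has degree $\pm1$.*

*Proof.* Given a completion, restrict it to a sphere and rescale. Given $\psi$, extend it homogeneously. ∎

### B. The decision problem

Let $\mathrm{OM}(n,m)$ be the problem of deciding whether a given PL map $\mathbb R^n\to\mathbb R^m$ has a surjective QDQ.

**Theorem III.4.**

*(i) If $k$ is even, or $k=1$, or $k>m$, then $\mathrm{OM}(n,m)$ is decidable.*

*(ii) If $k$ is odd and $3\le k<m$, then $\mathrm{OM}(n,m)$ is undecidable. It remains so among maps that satisfy the conclusion (1).*

*Proof of (i).* By homogeneity, we may replace $S^{n-1}$ by $S=\partial[-1,1]^n$. Triangulate $S$ so that $Z=S\cap F^{-1}(0)$ is a subcomplex. Degrees of rational piecewise affine maps $S\to\mathbb R^n\setminus\{0\}$ are computable, by counting with signs the preimages of a generic ray.

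If $k=0$, check that $Z$ is empty and compute the degree of $F$. If $k=1$, a linear homotopy shows that $\deg(F,\psi)$ depends only on the signs of $\psi$ on the components of $Z$. This leaves finitely many degrees to compute.

Let $k\ge2$ and $d=k-1$. If $Z=\emptyset$ or $Z=S$, every admissible $(F,\psi)$ has degree zero, so we exclude these cases.

*Step 1: the degree is linear in a cohomology class.* Let $\omega$ generate $H^m(\mathbb R^m,\mathbb R^m\setminus0)$, and regard $\iota$ as a class on $\mathbb R^k\setminus0$. By excision, $\omega\times\iota$ defines a class in
$$H^{n-1}\big(\mathbb R^n\setminus0,\ (\mathbb R^m\setminus0)\times\mathbb R^k\big),$$
whose image generates $H^{n-1}(\mathbb R^n\setminus0)$. Suppose that $\psi$ has no zeros on an open neighborhood $V$ of $Z$ in $S$. With suitable orientations, pulling back gives
$$\deg(F,\psi)=\langle F^*\omega\smile\psi^*\iota,[S]\rangle.$$
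Here the product lies in $H^{n-1}(V,V\setminus Z)\cong H^{n-1}(S,S\setminus Z)$.

Every $\alpha\in H^d(Z)$ extends to a neighborhood of $Z$, and two extensions agree on a smaller neighborhood. So $e(\alpha)=\langle F^*\omega\smile\alpha,[S]\rangle$ defines a homomorphism $H^d(Z)\to\mathbb Z$. By Tietze's theorem, every map $Z\to S^d$ extends to a map $S\to\mathbb R^k$. Corollary III.3 therefore reads
$$F\text{ has a surjective QDQ}\iff e(\alpha)=\pm1\text{ for some spherical }\alpha. \tag{3}$$

*Step 2: odd $d$.* We claim that, for every finite complex $Z$, the spherical classes form a computable union of cosets of a computable subgroup of finite index in $H^d(Z)$. For $d=1$ all classes are spherical, so let $d\ge3$.

Enumerate the simplicial maps from iterated barycentric subdivisions of $Z$ to $\partial\Delta^{d+1}$. By (F3), we eventually find spherical classes generating a subgroup $G$ of finite index.

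Since $d$ is odd, the map $(x,y)\mapsto2\langle x,y\rangle y-x$ from $S^d\times S^d$ to $S^d$ has degree $\pm1$ in $x$ and $\pm2$ in $y$. Using this map and reflections, we see that $\alpha\pm2\gamma$ is spherical whenever $\alpha$ and $\gamma$ are. Thus sphericity depends only on the coset modulo $2G$.

It remains to test one representative $\alpha$ of each coset. By Hopf's theorem, the restriction of $\alpha$ to the $d$-skeleton $Z^{(d)}$ is induced by a map $g_0:Z^{(d)}\to S^d$, unique up to homotopy. A simplicial representative on a subdivision is found by enumeration. As $H^d(Z)\to H^d(Z^{(d)})$ is injective, $\alpha$ is spherical exactly when $g_0$ extends to $Z$. This is decidable by (F4), which proves the claim.

*Step 3: even $d$ and $k>m$.* Here $\dim S\le2d$. A proper subcomplex of $S$ that contains a top-dimensional simplex contains one with a free facet. Hence $Z$ collapses, computably, to a complex of dimension at most $2d-1$. By (F5), a class on this complex is spherical exactly when its suspension is. Applying Step 2 to the suspension gives the same description of the spherical classes of $Z$.

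*Step 4: conclusion.* In both cases the spherical classes contain a subgroup of finite index. By enumeration, find simplicial maps whose classes generate such a subgroup. Extend them piecewise affinely to maps $\psi:S\to\mathbb R^k$ and compute the degrees of $(F,\psi)$. These values determine $e$. Condition (3) is now a divisibility test on finitely many cosets. ∎

### C. The undecidable cases

*Proof of Theorem III.4 (ii).* Put $d=k-1$, which is even and at least $2$.

*Step 1: a Diophantine problem.* Consider systems in distinct integer unknowns $x_0$ and $a_i,b_i,a_i',b_i'$ $(1\le i\le s)$ consisting of
$$x_0=1,\qquad a_ib_i+a_i'b_i'=0\quad(1\le i\le s), \tag{4}$$
and finitely many homogeneous linear equations with integer coefficients.

Their solvability is undecidable. Indeed, auxiliary unknowns reduce any polynomial equation to linear equations and equations $uv=w$. Write constants as multiples of $x_0$, and write each $uv=w$ as $uv+(-w)x_0=0$. Add an equation $u\cdot0+0\cdot0=0$ for each unknown $u$. Finally, give all factors fresh names and record the required equalities by linear equations. Now apply (F1).

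Fix such a system.

*Step 2: a complex encoding the system.* Use coordinates $(u,w)\in\mathbb R^k\times\mathbb R^k$, and let $\Omega=\{w_k>0\}$. The hyperplane $\partial\Omega$ has dimension $2d+1$ and contains the $d$-sphere
$$\Sigma=\{|u|_\infty=1,\ w=0\}.$$

The manifold $S^d\times S^d$ bounds a tubular neighborhood of a standard $S^d$ in $\mathbb R^{2d+1}$. Joining two copies by a tube, we fix once and for all a polyhedron
$$M\cong(S^d\times S^d)\#(S^d\times S^d)\quad\text{in }\mathbb R^{2d+1}.$$
Up to homotopy, $M$ is a wedge of four $d$-spheres $\alpha,\beta,\alpha',\beta'$ with a $2d$-cell attached along $[\alpha,\beta]+[\alpha',\beta']$.

Place $s$ translates of $M$ in $\partial\Omega$ so that they and $\Sigma$ lie in disjoint parallel slabs. Join consecutive pieces by segments that meet them only at endpoints. The resulting polyhedron $Y$ is homotopy equivalent to $\Sigma\vee M\vee\dots\vee M$. It is $(d-1)$-connected, and $\pi_d(Y)=H_d(Y)$ has one basis element for each unknown, with $\Sigma$ corresponding to $x_0$.

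Prescribe degrees $x_0,a_i,b_i,a_i',b_i'$ on these basis spheres. By bilinearity, the obstruction to extending such a map over the $i$-th $2d$-cell is $a_ib_i+a_i'b_i'$ times the Whitehead square of $S^d$. By (F6), the prescribed degrees are realized by a map $Y\to S^d$ exactly when the quadratic equations in (4) hold.

The coefficients of each linear equation define an element of $H_d(Y)=\pi_d(Y)$. Find by enumeration a simplicial map from a triangulated $d$-sphere representing it, and attach its simplicial mapping cone to $Y$. A map $Y\to S^d$ extends over this cone exactly when its degrees satisfy that equation. Call the resulting complex $X$. Since reflections change the sign of all degrees,
$$\text{the system is solvable}\iff\text{some map }X\to S^d\text{ has degree }\pm1\text{ on }\Sigma. \tag{5}$$

*Step 3: passing to $\mathbb R^{2k}$.* The simplices of $X$ outside $Y$ have dimension at most $d+1=k$. After a barycentric subdivision, Lemma II.5 gives a polyhedron $Z=j(X)\subset\mathbb R^{2k}$ containing $\Sigma$. It is obtained from $X$ by identifications within a finite set.

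Every map $X\to S^d$ is homotopic to one that is constant on this finite set, and that map descends to $Z$. Conversely, maps on $Z$ pull back to $X$. So (5) holds with $Z$ in place of $X$.

*Step 4: the PL map.* Write points of $\mathbb R^n$ as $(u,w,t)\in\mathbb R^k\times\mathbb R^{m-1}\times\mathbb R$. Since $m-1\ge k$, we may regard $Z$ as a subset of $\mathbb R^k\times\mathbb R^{m-1}$. Define
$$C=\{t(z,1):z\in Z,\ t\ge0\},\qquad \varphi(x)=\min_{y\in C}|x-y|_\infty,$$
$$P(u,w,t)=(w,\ t-|u|_\infty)\in\mathbb R^m,$$
and truncate the components of $P$:
$$F_i=\max\{-\varphi,\min\{P_i,\varphi\}\},\qquad 1\le i\le m.$$
The distance to a rational polyhedral cone in the norm $|\cdot|_\infty$ is a PL function, computable by linear elimination. So $F$ is a PL map that can be computed from the system.

The set $P^{-1}(0)$ is the cone over $\Sigma\times\{1\}$, and hence lies in $C$. On $C$ we have $F=0$. Outside $C$ we have $P\ne0$, and each $F_i$ has the sign of $P_i$. Therefore $F^{-1}(0)=C$.

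Let $\psi:\mathbb R^n\to\mathbb R^k$ be continuous, positively homogeneous, and nonzero on $C\setminus0$. The linear homotopy from $(F,\psi)$ to $(P,\psi)$ vanishes only at the origin.

The map $(u,w,t)\mapsto(y,u)$, with $y=P(u,w,t)$, is a positively homogeneous homeomorphism of $\mathbb R^n$. In these coordinates, $(P,\psi)$ has the form $(y,\tilde\psi(y,u))$. The homotopy $(y,\tilde\psi(\tau y,u))$, $0\le\tau\le1$, also vanishes only at the origin, and $\tilde\psi(0,u)=\psi(u,0,|u|_\infty)$. Consequently,
$$\deg(F,\psi)=\pm\deg\big(\psi|_{\Sigma\times\{1\}}\big). \tag{6}$$

By radial projection and Tietze's theorem, every map $Z\times\{1\}\to S^d$ is the restriction of such a $\psi$. Corollary III.3, Step 3 and (6) show that $F$ has a surjective QDQ if and only if the system is solvable. Hence $\mathrm{OM}(n,m)$ is undecidable.

Finally, the existence of $\alpha,\beta$ satisfying (1) is decidable by Tarski's theorem, and maps that fail (1) have no surjective QDQ. An algorithm for the maps satisfying (1) would therefore solve $\mathrm{OM}(n,m)$. ∎

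**Remark III.5.** Theorem III.4 leaves open exactly the pairs $(n,m)=(2k,k)$ with $k\ge3$ odd. There the zero set lies in $S^{2d+1}$. This is one dimension too many for our use of (F5), and one too few for Lemma II.5.

## IV. QDQs OF DIFFERENTIABLE MAPS

Let $F$ be continuous, with $F(0)=0$, and differentiable at $0$. Its only singleton QDQ is $\{DF(0)\}$ [1]. By (2), a compact set $\Lambda$ is a QDQ of $F$ exactly when $\Lambda-DF(0)$ is a QDQ of the zero map. So it suffices to study that map.

**Theorem IV.1.** *Consider the zero map $\mathbb R^n\to\mathbb R^m$.*

*(i) If $n=1$ or $m=1$, a compact set is a QDQ if and only if it contains $0$.*

*(ii) For any fixed $n,m\ge2$, no algorithm decides whether a given polyhedron is a QDQ.*

We first construct the polyhedra. Identify $\mathbb R^4$ with the $2\times2$ matrices by
$$(a_1,a_2,a_3,a_4)\mapsto\begin{pmatrix}a_1&a_2\\-a_4&a_3\end{pmatrix}.$$
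The determinant $a_1a_3+a_2a_4$ is positive on the open positive orthant $\Omega$. Let $Q\subset\partial\Omega$ be the closed polygonal curve through the four standard basis vectors, in order.

Every matrix in $Q$ has rank one. Its kernel turns through a right angle along the first edge, and through another in the same sense along the third. It is constant along the other two edges. Thus the kernel map $\kappa:Q\to\mathbb{RP}^1$ has degree $\pm1$ and is a uniform limit of homeomorphisms.

Fix a group $\mathcal G$ as in (F2).

**Lemma IV.2.** *From a word $w$ in the generators of $\mathcal G$, one can compute a connected polyhedron $\Lambda_w$ with $Q\subseteq\Lambda_w\subset Q\cup\Omega$ and the following property. The loop $Q$ is null-homotopic in $\Lambda_w$ if $w=1$ in $\mathcal G$, and has infinite order in $\pi_1(\Lambda_w)$ otherwise.*

*Proof.* In the free product $\mathcal G*\langle t\rangle$, the commutator $wtw^{-1}t^{-1}$ is trivial if $w=1$ and has infinite order otherwise. Represent it by a simplicial map from a subdivision of $Q$ to a triangulated presentation complex of this group. Let $X$ be the simplicial mapping cylinder, a 2-complex containing $Q$.

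After a subdivision, apply Lemma II.5 with $k=2$ and $Y=Q$, and put $\Lambda_w=j(X)$. Up to homotopy, identifying finitely many points of a connected complex adds a wedge of circles. Hence $j$ is injective on fundamental groups. ∎

*Proof of Theorem IV.1.* (i) If $0\in\Lambda$, take $L=0$ in (2). Conversely, let $\Lambda$ be a QDQ. If $n=1$, evaluating (2) at $x=\delta$ gives $\operatorname{dist}(0,\Lambda)\le2\eta$ for every $\eta$. If $m=1$ and $0\notin\Lambda$, then $\Lambda$ is surjective, which contradicts Theorem II.2.

(ii) Let $n=m=2$. We show that $\Lambda_w$ is a QDQ exactly when $w=1$.

Suppose that $w=1$, and let $\eta\in(0,1)$. Choose a homeomorphism $\kappa'$ so close to $\kappa$ that $\ell(x)=\kappa'^{-1}([x])$ satisfies $|\ell(x)x|\le\eta$ on $S^1$. Since $Q$ is null-homotopic, $\ell$ extends continuously to a map $B_1\to\Lambda_w$. The map
$$L(x)=\ell\big(x/\max\{|x|,\eta\delta\}\big)$$
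takes values in $\Lambda_w$. On $B_\delta$ it satisfies $|L(x)x|\le b\eta\delta$, with $b$ depending only on $\Lambda_w$. So (2) holds.

Suppose now that $\Lambda_w$ is a QDQ. Rescale the maps in (2) and compose them with a retraction of a neighborhood onto $\Lambda_w$. We obtain continuous maps $L_i:B_1\to\Lambda_w$ with $\max_{S^1}|L_i(x)x|\to0$.

The singular matrices in $\Lambda_w$ are exactly those of $Q$. By compactness, the pairs $(x,L_i(x))$, $x\in S^1$, uniformly approach the set
$$\{(x,L)\in S^1\times Q:\ \kappa(L)=[x]\}.$$
Let $r$ be a deformation retraction onto $Q$ of a neighborhood of $Q$ in $\Lambda_w$. For large $i$, the loop $L_i|_{S^1}$ is homotopic to $r\circ L_i|_{S^1}$, and $\kappa\circ r\circ L_i$ is uniformly close to the double covering $x\mapsto[x]$. So $L_i|_{S^1}$ represents $Q^{\pm2}$. This loop extends over the disk, and Lemma IV.2 gives $w=1$.

For larger $n$ or $m$, pad the matrices with zero rows and columns. Maps satisfying (2) pass to the larger dimensions by projecting $x$ to $\mathbb R^2$ and padding. They pass back by restricting to $\mathbb R^2$ and taking the upper left block. ∎

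## V. CLARKE TANGENT CONES

As in [7] and [6], a convex cone $K$ is a *QDQ approximating cone* to a set $E$ at $0$ if $K=L\Gamma$, where $\Gamma$ is a convex cone in some $\mathbb R^N$ and the singleton $\{L\}$ is a QDQ, in the direction of $\Gamma$, of a set-valued map $G$ with $G(\Gamma)\subseteq E$.

A vector $\xi$ belongs to the Clarke tangent cone if $\operatorname{dist}(z+\tau\xi,E)/\tau\to0$ as $\tau\downarrow0$ and $z\to0$ in $E$. This cone is contained in the Bouligand tangent cone.

**Theorem V.1.** *Let $K=\mathbb R^3\times\{0\}\subset\mathbb R^{17}$. Consider closed semialgebraic sets $E\ni0$ whose Clarke and Bouligand tangent cones at $0$ both equal $K$. No algorithm decides, for such a set, whether $K$ is a QDQ approximating cone to $E$ at $0$.*

*Proof.* With $\Lambda_w$ as in Lemma IV.2, put
$$X=(\Lambda_w\times\{-1,1\})\cup(Q\times[-1,1])\subset\mathbb R^5.$$
Fix a semialgebraic homeomorphism $\theta:Q\to S^1$. Define $f:X\to S^2$ by $f(q,s)=(\sqrt{1-s^2}\,\theta(q),s)$ on the cylinder and $f=(0,0,\pm1)$ on the two ends. Set
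$$E=\{(rRf(p),\ r^2R,\ r^2p):\ r\ge0,\ R\in SO(3),\ p\in X\}\subset\mathbb R^3\times\mathbb R^9\times\mathbb R^5.$$
This set is closed, semialgebraic, and computable from $w$. On $E\setminus\{0\}$, the parameters $r,R,p$ are continuous functions of the point.

*Step 1: the tangent cones.* The first component has norm $r$ and the others are $O(r^2)$. So the Bouligand cone lies in $K$.

Let $z\in E$ have parameters $(r,R,p)$, and put $v=Rf(p)$. Given $\xi\in\mathbb R^3$ and $\tau>0$, write $rv+\tau\xi=r'v'$ with $r'\ge0$ and $|v'|=1$. Then
$$|r'-r|\le\tau|\xi|,\qquad r'|v'-v|\le2\tau|\xi|.$$
Choose a rotation $T$ with $Tv=v'$ and operator norm $\|T-I\|=|v'-v|$. The point of $E$ with parameters $(r',TR,p)$ is at distance $O((r+r')\tau|\xi|)$ from $z+\tau(\xi,0,0)$. Thus $K$ lies in the Clarke cone, and both cones equal $K$.

*Step 2: there is a map $p:S^2\to X$ with $\deg(f\circ p)=1$ if and only if $w=1$.* If $w=1$, cap the cylinder with null-homotopies of $Q$ in the two ends, and choose the orientation.

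If $w\ne1$, the preimage $\tilde Q$ of $Q$ in the universal cover $\tilde\Lambda$ of $\Lambda_w$ is a disjoint union of lines. Every map $p:S^2\to X$ lifts to the covering space
$$(\tilde\Lambda\times\{-1,1\})\cup(\tilde Q\times[-1,1]).$$
On $\tilde Q$ we can write $\theta=e^{i\vartheta}$ with $\vartheta$ real and continuous. Replacing $\vartheta$ by $\tau\vartheta$, with $\tau$ decreasing from $1$ to $0$, deforms the pullback of $f$ to a map that is not onto. Hence $\deg(f\circ p)=0$.

*Step 3: if $w=1$, then $K$ is a QDQ approximating cone.* Take $p$ as in Step 2. Since $f\circ p$ is homotopic to the identity, Lemma II.4 gives a continuous $R:S^2\to SO(3)$ with $R(v)f(p(v))=v$. The map
$$G(rv)=(rv,\ r^2R(v),\ r^2p(v))$$
is continuous from $\mathbb R^3$ to $E$. It is differentiable at $0$, and its differential has image $K$.

*Step 4: the converse.* Let $G,\Gamma,L$ generate $K$. Choose $\gamma_i^\pm\in\Gamma$ with $L\gamma_i^\pm=(\pm e_i,0,0)$. For $v\in S^2$, put
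$$\sigma(v)=\sum_{i=1}^3\big(\max\{v_i,0\}\gamma_i^++\max\{-v_i,0\}\gamma_i^-\big)\in\Gamma,\qquad b=\max_{S^2}|\sigma|.$$
Evaluate $L_\delta(x)x+h_\delta(x)$ at $x=\delta\sigma(v)/b$. This gives a continuous map $S^2\to E$ whose first component is $\delta v/b+o(\delta)$, uniformly in $v$.

For small $\delta$ the map avoids $0$. Its parameters $R(v),p(v)$ are therefore continuous, and $v\mapsto R(v)f(p(v))$ has degree one. Since $SO(3)$ is connected and $\pi_2(SO(3))=0$, the map $R$ is homotopic to the constant $I$. Hence $\deg(f\circ p)=1$, and Step 2 gives $w=1$.

Thus $K$ is a QDQ approximating cone exactly when $w=1$, and (F2) completes the proof. ∎
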